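# CHARACTERIZATION OF INDEFINITE QUADRATIC PROGRAMMING DUALITY VIA EDGE IDEALS AND PLANAR TRIANGULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local minimum of a quadratic program may be a local maximum of the Wolfe dual although the underlying matrix $Q$ is indefinite. We determine when this happens. The critical directions of zero curvature define a graph $G$ and a subspace $L$. The matrix $Q$ has at least $\operatorname{reg}G+\dim L$ negative eigenvalues, where $\operatorname{reg}G$ is the Castelnuovo–Mumford regularity of the quotient by the edge ideal of $G$. Equality holds exactly when the point is a local maximum of the dual.

We then ask which graphs permit duality when $x^TQx$ is minimized over $x\geqq0$ and $Q$ is a positively weighted adjacency matrix. A connected graph permits it for all weights exactly when it is a pentagon, or is bipartite with a leaf attached to each vertex of one side. The graphs that permit it for some nonsingular $Q$ with three negative eigenvalues are exactly the complements of the 4-connected planar triangulations. Thus every flag 2-sphere occurs as the complex of primal solutions. For each $d\geqq4$, the boundary of some flag simplicial $d$-polytope does not.

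AMS Subject Classifications: 90C20, 15A63, 05E45, 13F55

Key Words: Quadratic programming, duality, inertia, edge ideals, flag spheres

## 1. INTRODUCTION

Dorn and Wolfe [2,17] paired the quadratic programs

$$\text{(1a)}\qquad \underset{x}{\text{Minimize}}\ \ \tfrac12x^TQx+p^Tx\quad\text{subject to}\quad Ax\leqq b$$

$$\text{(1b)}\qquad \underset{x,u}{\text{Maximize}}\ \ -\tfrac12x^TQx-b^Tu\quad\text{subject to}\quad Qx+A^Tu+p=0,\ \ u\geqq0$$

for a symmetric positive semidefinite $n\times n$ matrix $Q$. Han and Mangasarian [7] showed that, under one extra condition, the duality itself forces semidefiniteness. To state their result let $Q$ be any symmetric matrix, write $\langle x,y\rangle:=x^TQy$, and let $(\bar x,\bar u)$ be a Karush-Kuhn-Tucker point of (1a). Put

$$K:=\{x\mid A_ix=0\text{ if }\bar u_i>0,\quad A_ix\leqq0\text{ if }A_i\bar x=b_i\}$$

$$K':=\{y\mid\langle y,x\rangle\geqq0\text{ for all }x\in K\}$$

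**1.1 Theorem** [7, Theorem 3.1(i)] Suppose that $\bar x$ is a local minimum of (1a), that $(\bar x,\bar u)$ is a local maximum of (1b), and that

$$x\in K,\ \ \langle x,x\rangle=0\ \Rightarrow\ Qx=0\tag{2}$$

Then $Q$ is positive semidefinite.

They show that (2) is needed by one example, the minimization of $x_1x_2$ over $x\geqq0$. Its matrix is the adjacency matrix of a single edge. Our question is: Which other graphs can take the place of that edge?

We first show that a graph underlies every case. Theorem 2.3 attaches a graph $G$ and a subspace $L$ to any local minimum of (1a). It states that $(\bar x,\bar u)$ is a local maximum of (1b) if and only if

$$n_-(Q)=\operatorname{reg}G+\dim L$$

Here $n_-$ counts negative eigenvalues, and $n_+$ will count positive ones. Under (2) the right side is zero, which gives Theorem 1.1.

We then take $Q$ to be a positively weighted adjacency matrix, with $p=0$ and constraints $x\geqq0$. Theorem 3.2 lists the graphs for which duality holds with all weights. It also reduces duality for an open set of weights to the nonsingular case. Theorem 4.3 settles that case for at most three negative eigenvalues, where the only condition is that the independent sets of $G$ form a sphere. Theorem 4.5 shows that this condition is insufficient from four negative eigenvalues on. We have no combinatorial description of the graphs in that range.

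The closest earlier work that we know is the following. For bipartite graphs our matrices turn out to correspond to the slack matrices of Gouveia et al. [4], and our criterion is then a form of the homological test of Joswig and Ziegler [10] for the completeness of a convex hull. Our nonsingular matrices have copositive inverses. The pentagon yields the Horn matrix, and complements of longer cycles yield matrices of the type studied by Hildebrand [8], so no novelty is claimed for these examples. For planar graphs, a theorem of Gross and Sullivant [5] amounts to the existence of a symmetric matrix which vanishes on the diagonal and on the edges and has at most four nonpositive eigenvalues. It does not control the signs of the other entries. A graph on the zeros of a copositive matrix appears in [11]. The projection used in Section 2 is Minty's device for monotone sets, treated for general indefinite forms in [3].

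We shall use the following notions and results. The independent sets of a graph $G$ form a simplicial complex $\Delta=\Delta(G)$. Complexes of this form are called *flag*. We identify $\Delta$ with the set of points of the unit simplex that have independent support, and write $\Delta_W$ for the part supported in a vertex set $W$. Fix a field $\mathbb F$ and put

$$\operatorname{reg}G:=\max\{k\mid \tilde H_{k-1}(\Delta_W;\mathbb F)\ne0\text{ for some }W\}\tag{3}$$

The empty set $W$ contributes $k=0$. By Hochster's formula [9] this is the Castelnuovo–Mumford regularity of $\mathbb F[x]/(x_ix_j\mid ij\text{ an edge of }G)$. Only (3) will be used.

**1.2 Theorem** [1; 7, Theorem 1.3 and (18)] (Local solutions) The point $\bar x$ is a local minimum of (1a) if and only if $Q$ is positive semidefinite on $K$. The point $(\bar x,\bar u)$ is a local maximum of (1b) if and only if $Q$ is positive semidefinite on $K'$.

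**1.3 Theorem** [14, Section 6.9] (Vietoris–Begle) A continuous surjection between compact triangulable spaces, all of whose fibers are contractible, induces isomorphisms in homology over $\mathbb F$.

**1.4 Theorem** [6,15] (Regularity and matchings) A connected graph $G$ with matching number $\nu$ has $\operatorname{reg}G\leqq\nu$. Equality holds if and only if $G$ is a pentagon or has an induced matching with $\nu$ edges.

Section 2 treats general programs, Section 3 the programs defined by a graph, and Section 4 those for which $\Delta$ is a sphere.

## 2. LINEARLY CONSTRAINED QUADRATIC PROGRAMS

Throughout this section $\bar x$ is a local minimum of (1a) with multiplier $\bar u$, so that $Q$ is positive semidefinite on $K$. Define

$$Z:=\{z\in K\mid\langle z,z\rangle=0\},\qquad L:=QZ\cap(-QZ)$$

**2.1 Lemma**

(i) $Z\subset K'$.

(ii) There are $z_1,\dots,z_N\in Z$ of which every element of $Z$ is a nonnegative combination.

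(iii) $L$ is a subspace orthogonal to $K$, and $QZ+L=QZ$.

**Proof** (i) For $z\in Z$ and $x\in K$, divide $\langle z+tx,z+tx\rangle\geqq0$ by $t$ and let $t\downarrow0$.

(ii) If $z\in Z$ is in the relative interior of a face $F$ of $K$, the same argument with both signs of $t$ gives $Qz\perp F$. Hence $Z$ is the union of the finitely many polyhedral cones $\{z\in F\mid Qz\perp F\}$.

(iii) Let $Qz=-Qz'$ with $z,z'\in Z$. By (i), $Qz\perp K$, and so $z+Z\subset Z$. Thus $QZ+L=QZ$. Since $L=-L$ is a cone, it follows that $L$ is a subspace. □

Fix any vectors as in (ii). Let $G$ be the graph on $\{1,\dots,N\}$ in which $ij$ is an edge when $\langle z_i,z_j\rangle>0$. All these products are nonnegative by (i). Hence, for $\lambda\geqq0$, the vector $z(\lambda):=\sum\lambda_iz_i$ lies in $Z$ exactly when $\lambda$ has independent support.

Let $d:=n_-(Q)$. Choose any $n\times d$ matrix $Y$ with $Y^TQY=-I$, and put

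$$P:=Y^TQ,\qquad M:=Q+P^TP$$

The vector $x'=x+YPx$ is $Q$-orthogonal to the range of $Y$, which is a maximal negative definite subspace. Since $\langle x',x'\rangle=x^TMx$, the matrix $M$ is positive semidefinite. Consequently $Px=0$ implies $\langle x,x\rangle\geqq0$, with equality only if $Qx=0$.

For $z\in Z$ we have $\langle y,y\rangle=\langle y-z,y-z\rangle+2\langle y,z\rangle$. Therefore

$$y\in K',\ z\in Z,\ Py=Pz\ \Rightarrow\ \langle y,y\rangle\geqq0,\text{ with equality only if }Qy=Qz\tag{4}$$

In particular

$$z,z'\in Z,\ \ Pz=Pz'\ \Rightarrow\ Qz=Qz'\tag{5}$$

**2.2 Lemma** The matrix $Q$ is positive semidefinite on $K'$ if and only if $PZ=\mathbb R^d$. In that case every $y\in K'$ with $\langle y,y\rangle=0$ lies in $Z+\ker Q$.

**Proof** Sufficiency and the last assertion follow from (4).

For necessity we first show that $PK=\mathbb R^d$. Otherwise some $r\ne0$ satisfies $r^TPx\geqq0$ on $K$. Then $Yr\in K'$ and $\langle Yr,Yr\rangle=-\|r\|^2<0$, a contradiction.

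Hence for each $s\in\mathbb R^d$ the convex quadratic program

$$\text{Minimize }\ \tfrac12x^TMx\quad\text{subject to}\quad x\in K,\ \ Px=s$$

has a solution $z$. There is a multiplier $r$ such that $x^T(Mz-P^Tr)\geqq0$ for $x\in K$, with equality at $x=z$. Put $y:=z+Y(s-r)$. Then $Qy=Mz-P^Tr$, so $y\in K'$ and $\langle y,z\rangle=0$. Thus

$$\langle y,y\rangle+\langle z,z\rangle=\langle y-z,y-z\rangle=-\|s-r\|^2$$

Both terms on the left are nonnegative, so $z\in Z$. □

**2.3 Theorem** (Characterization of local duality) Let $\bar x$ be a local minimum of (1a) with multiplier $\bar u$. Then

$$n_-(Q)\geqq\operatorname{reg}G+\dim L$$

and equality holds if and only if $(\bar x,\bar u)$ is a local maximum of (1b).

**Proof** By (5), $Y^T$ is injective on $QZ$. Hence $Y^TL$ has the same dimension as $L$. Let $k:=d-\dim L$, let $\pi:\mathbb R^d\to\mathbb R^k$ be linear with kernel $Y^TL$, and put $T:=\pi P$. We have $PZ+Y^TL=PZ$ by Lemma 2.1(iii). By Theorem 1.2 and Lemma 2.2, therefore, $(\bar x,\bar u)$ is a local maximum if and only if $TZ=\mathbb R^k$.

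Suppose that $z,z'\in Z$ and $Tz=Tz'$. Then $Y^TQz=Y^T(Qz'+l)$ for some $l\in L$. Since $Qz'+l\in QZ$, we get $Qz=Qz'+l$. As $L\perp K$, this proves

$$z,z'\in Z,\ \ Tz=Tz'\ \Rightarrow\ Qz-Qz'\in L\ \text{ and }\ \langle z,z'\rangle=0\tag{6}$$

Let $V:=\{i\mid Qz_i\notin L\}$. A vertex $i\notin V$ is isolated in $G$ and has $Tz_i=0$. If $W$ contains such a vertex then $\Delta_W$ is a cone, so only the sets $W\subset V$ matter in (3).

For $\lambda\in\Delta_V$ we claim that $Tz(\lambda)\ne0$. Otherwise $Qz(\lambda)\in L$ by (6), and for $\lambda_i>0$

$$-\lambda_iQz_i=Q\sum_{j\ne i}\lambda_jz_j-Qz(\lambda)\in QZ+L=QZ$$

This gives $Qz_i\in L$, contrary to $i\in V$.

If $k=0$, the claim shows that $V$ is empty, and the theorem holds. For $k\geqq1$ define

$$\varphi:\Delta_V\to S^{k-1},\qquad\varphi(\lambda):=Tz(\lambda)/\|Tz(\lambda)\|\tag{7}$$

This map is onto exactly when $TZ=\mathbb R^k$.

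If $\varphi(\lambda)=\varphi(\mu)$, then $\langle z(\lambda),z(\mu)\rangle=0$ by (6), so the union of the supports of $\lambda$ and $\mu$ is independent. The fibers of $\varphi$ on each $\Delta_W$ are therefore convex. By Theorem 1.3, $\Delta_W$ has the homology of $\varphi(\Delta_W)$, which is a finite union of spherical polytopes in $S^{k-1}$. Such a set has no homology above degree $k-1$. It has reduced homology in degree $k-1$ if and only if it is the whole sphere. Hence $\operatorname{reg}G\leqq k$, with equality if and only if $\varphi$ is onto. □

## 3. QUADRATIC PROGRAMS DEFINED BY GRAPHS

Now let $G$ be any graph on $\{1,\dots,n\}$. A *weighting* of $G$ is a symmetric matrix $Q$ with $q_{ij}>0$ on the edges and zeros elsewhere. Consider the dual programs

$$\text{(8a)}\qquad\text{Minimize }\ \tfrac12x^TQx\quad\text{subject to}\quad x\geqq0$$

$$\text{(8b)}\qquad\text{Maximize }\ -\tfrac12x^TQx\quad\text{subject to}\quad Qx\geqq0$$

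The solution set of (8a) is the cone over $\Delta(G)$. We call $Q$ a *duality matrix* if weak duality holds between the two programs, that is

$$Qy\geqq0\ \Rightarrow\ \langle y,y\rangle\geqq0\tag{9}$$

For nonsingular $Q$ this says that $Q^{-1}$ is copositive. A direct sum satisfies (9) exactly when each summand does.

**3.1 Corollary** (Spectral bound for the regularity) Let $Q$ be a weighting of $G$ and let $d=n_-(Q)$.

(i) $\operatorname{reg}G\leqq\min\{n_-(Q),n_+(Q)\}$.

(ii) $Q$ is a duality matrix if and only if $\operatorname{reg}G=d$.

(iii) A nonsingular $Q$ is a duality matrix if and only if $\Delta(G)$ is homeomorphic to $S^{d-1}$.

**Proof** Apply Theorem 2.3 at the origin, with $K=\mathbb R^n_+$, $L=0$, $T=P$, and the unit vectors $e_i$ as the $z_i$. This gives (ii) and the bound by $n_-(Q)$.

The form vanishes on the coordinate subspace of an independent set. The image of that subspace under $Q$, and hence under $P$, thus has dimension at most $n_+(Q)$. So $\dim\varphi(\Delta_W)<n_+(Q)$, which completes (i).

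For nonsingular $Q$ the map $\varphi$ is injective by (5), and under duality it is a homeomorphism. Conversely, if $\Delta(G)$ is a $(d-1)$-sphere then $\operatorname{reg}G\geqq d$, and (i) and (ii) apply. □

Suppose that $G$ is bipartite, so that $Q=\begin{bmatrix}0&B\\B^T&0\end{bmatrix}$. By Farkas' lemma, (9) says that each nonnegative vector in the range of $B$ is a nonnegative combination of its columns. By [4, Corollary 3] this means that $B$ is a slack matrix of a polyhedral cone. A list of all graphs having a duality matrix would thus solve the realization problem for polytopes, which is already NP-hard in dimension four [13].

This case also shows that (i) can be arbitrarily sharper than Woodroofe's bound [18], the least number of co-chordal subgraphs covering the edges. Let $B$ be the slack matrix of a cyclic 4-polytope, so that $\operatorname{reg}G=n_-(Q)=5$. In a co-chordal subgraph the neighborhoods of the facets are nested, so they are final segments of an ordering of the polytope's vertices. For distinct vertices $a,b,c$ some facet contains $a$ and $b$ but not $c$, so one of the orderings in a cover puts $c$ after both. By the Erdős–Szekeres theorem the number of orderings needed tends to infinity with the number of vertices. On the path with four vertices, however, Woodroofe's bound is the better one.

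We turn to duality that does not depend on special values of the weights. Call a duality matrix *stable* if all nearby weightings of the same graph are duality matrices. Call a graph *elementary* if it is bipartite with a side $X$ each of whose vertices has a neighbor of degree one. The objective of (8a) is then $\sum_{i\in X}x_i(Qx)_i$, a sum of copies of the example of [7] after a linear substitution.

**3.2 Theorem** (Duality under changes of the weights) Let $G$ be connected.

(i) Every weighting of $G$ is a duality matrix if and only if $G$ is elementary or a pentagon.

(ii) $G$ has a stable duality matrix if and only if $G$ is elementary or has a nonsingular duality matrix.

**Proof** (i) (Sufficiency) If $G$ is elementary, $Q$ has a zero principal submatrix of order $n-|X|$, so $n_-(Q)\leqq|X|$. Let $W$ consist of $X$ and one leaf at each of its vertices. Then $\Delta_W$ is the boundary of a cross-polytope, so $\operatorname{reg}G\geqq|X|$.

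If $G$ is a pentagon, $\Delta$ is a circle and $\operatorname{reg}G=2$. The determinant of $Q$ is twice the product of the weights. Thus $n_-(Q)$ is independent of the weights, and it equals 2 for unit weights. In both cases Corollary 3.1 applies.

(Necessity) Every weighting has $n_-=\operatorname{reg}G$. Passing to limits gives $n_-\leqq\operatorname{reg}G$ for every weighting of a subgraph. A maximum matching therefore gives $\nu\leqq\operatorname{reg}G$. By Theorem 1.4, $\operatorname{reg}G=\nu$, and $G$ is a pentagon or has an induced maximum matching.

In the latter case the unmatched vertices are independent. Suppose that neither end of some matching edge is a leaf. Both ends then have unmatched neighbors, and these coincide since the matching is maximum. The resulting triangle and the other $\nu-1$ matching edges form a subgraph with $\nu+1$ negative eigenvalues, a contradiction. So each matching edge has an end that is a leaf, and the other ends form the required side $X$.

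(ii) (Sufficiency) Use (i), or Corollary 3.1(ii) and the fact that inertia is constant near a nonsingular matrix.

(Necessity) In the given open set of duality matrices choose $Q$ so that every submatrix has the largest rank it can have among weightings of $G$. We may assume that $n\geqq2$ and that $Q$ is singular. Choose $v\in\ker Q$ whose support $J$ contains the support of every kernel vector.

Recall that if $Bv=0$, $u^TB=0$ and $u^TEv\ne0$, then $B+tE$ has larger rank than $B$ for small $t\ne0$. Applied to $B=Q$ with $u=v$, this shows that $J$ contains no edge. Let $X$ be the set of neighbors of $J$. Applied to $B=Q_{XJ}$, it shows that this submatrix has full row rank. Indeed, if $u^TQ_{XJ}=0$ and $u_i\ne0$, changing the weight of an edge from $i$ to $J$ would raise the rank.

Fix $i\in X$. There is then a vector $t$ supported in $J$ with $Qt=e_i$, and $\langle t,t\rangle=t_i=0$. By Lemma 2.2, $Qz=e_i$ for some $z\geqq0$. Any vertex in the support of $z$ is a leaf attached to $i$.

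Suppose that $i$ has a neighbor $j\notin J$, and put $y:=e_j-q_{ij}t$. Then

$$Qy\geqq0,\qquad (Qy)_i=0,\qquad\langle y,y\rangle=0$$

By Lemma 2.2 there is $z\geqq0$ with $z-y\in\ker Q$. Since $j\notin J$ we have $z_j=1$. Hence $(Qy)_i=(Qz)_i\geqq q_{ij}>0$, a contradiction.

So all neighbors of $X$ lie in $J$. By connectedness $G$ is bipartite with sides $X$ and $J$, and it is elementary. □

## 4. QUADRATIC PROGRAMS DEFINED BY SPHERES

By Corollary 3.1(iii), it remains to ask which flag $(d-1)$-spheres come from a nonsingular weighting with $d$ negative eigenvalues. In this section edges, cycles and neighbors refer to the complex $\Delta$. Thus distinct vertices $i,j$ are neighbors when $q_{ij}=0$.

We build matrices by splitting a vertex into two nearby copies, as Whiteley [16] did for rigid frameworks. Write $g^{\pm}:=\max\{\pm g,0\}$.

**4.1 Lemma** Let $Q$ be a nonsingular weighting and $w$ a vertex. Let $g=Qy$, where $\langle y,y\rangle<0$ and $g_w=0$. Replace $w$ by two vertices $u,v$, and set

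$$q_{uu}=q_{uv}=q_{vv}=0,\qquad q_{uj}=q_{wj}+\varepsilon g_j^-,\qquad q_{vj}=q_{wj}+\varepsilon g_j^+\qquad(j\ne w)$$

For small $\varepsilon>0$ the new symmetric matrix is nonsingular and has $n_-(Q)$ negative eigenvalues. The neighbors of $u$ are $v$ and the neighbors $j$ of $w$ with $g_j\geqq0$. Those of $v$ are $u$ and the neighbors $j$ of $w$ with $g_j\leqq0$.

**Proof** Use the basis formed by the $e_j$ with $j\ne w$, by $e_u$ in place of $e_w$, and by $(e_v-e_u)/\varepsilon$. As $\varepsilon\to0$, the matrix of the new form in this basis tends to

$$\begin{bmatrix}Q&g\\g^T&0\end{bmatrix}$$

The Schur complement of $Q$ here is $-g^TQ^{-1}g=-\langle y,y\rangle>0$. The neighbors are read off from the definition. □

The next lemma is known; see for example [12]. We include a proof.

**4.2 Lemma** Every flag 2-sphere other than the octahedron has an edge whose contraction is a flag 2-sphere.

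**Proof** Call a chordless 4-cycle a square, and note that every vertex has degree at least four.

Suppose that every edge lies on a square. Among the closed discs bounded by squares choose one, $D$, with the fewest interior vertices. It has an interior vertex $v$, and by minimality no square through $v$ lies in $D$. Such a square therefore consists of $v$, two opposite vertices of $\partial D$, and a vertex outside $D$. It follows that the neighbors of $v$ are the four vertices of $\partial D$, and that both opposite pairs have a common neighbor outside $D$. By planarity these common neighbors coincide. The sphere then contains the octahedron, and so equals it.

Otherwise take an edge $uv$ on no square. Its ends have exactly two common neighbors, so contracting it to a vertex $w$ gives a triangulated sphere. If $wjk$ is a 3-cycle there, one of $u,v$ is a neighbor of both $j$ and $k$, since otherwise $u,v,j,k$ would form a square. So every 3-cycle bounds a face. The new sphere has at least five vertices, and is therefore flag. □

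**4.3 Theorem** (Characterization for at most three negative eigenvalues) Let $d\in\{1,2,3\}$. A graph $G$ has a nonsingular duality matrix with $d$ negative eigenvalues if and only if its complement is

(i) two isolated vertices, for $d=1$;

(ii) a cycle of length at least four, for $d=2$;

(iii) a 4-connected planar triangulation, for $d=3$.

**Proof** The listed graphs are the graphs of the flag spheres of dimension $d-1$. For (iii), recall that a planar triangulation with at least five vertices is 4-connected exactly when each 3-cycle bounds a face. Necessity thus follows from Corollary 3.1(iii).

For sufficiency, by the same corollary, we need only a nonsingular weighting with $d$ negative eigenvalues. For the boundary of a cross-polytope, take the direct sum of $d$ copies of $\begin{bmatrix}0&1\\1&0\end{bmatrix}$. This proves (i) and starts an induction for (ii) and (iii). For (ii), let $w$ have neighbors $a,b$. Lemma 4.1 with $y=e_a-e_b$ lengthens the cycle by one.

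For (iii), contract an edge $uv$ to $w$ as in Lemma 4.2. By induction the smaller sphere has a nonsingular duality matrix $Q$ with $n_-(Q)=3$. Let $a,b$ be the common neighbors of $u$ and $v$. They are not neighbors of each other, so $q_{ab}>0$. They cut the cycle $\Gamma$ of neighbors of $w$ into two open arcs $\Gamma_u$ and $\Gamma_v$, which carry the remaining neighbors of $u$ and of $v$ respectively. By Lemma 4.1 it suffices to find $y$ such that $g=Qy$ satisfies

$$\langle y,y\rangle<0,\qquad g_w=g_a=g_b=0,\qquad g>0\text{ on }\Gamma_u,\qquad g<0\text{ on }\Gamma_v\tag{10}$$

Orthogonality below refers to $\langle\cdot,\cdot\rangle$. The span of $e_a,e_b$ is nondegenerate with one negative eigenvalue, so its orthogonal complement contains a negative definite plane. In that plane choose $y\ne0$ orthogonal to $e_w$. The first two conditions of (10) then hold. We show that the others hold for $y$ or for $-y$.

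The orthogonal complement $N$ of $e_a,e_b,y$ is nondegenerate with exactly one negative eigenvalue, and it contains the isotropic vector $e_w$. Hence the form is nonnegative on $N\cap e_w^\perp$, and vanishes there only on multiples of $e_w$.

Let $z$ be any point of the polygon $\Gamma\subset\Delta$ with $g^Tz=0$. Put

$$\alpha:=\langle z,e_b\rangle/q_{ab}\geqq0,\qquad\beta:=\langle z,e_a\rangle/q_{ab}\geqq0,\qquad z':=z-\alpha e_a-\beta e_b$$

Then $z'\in N\cap e_w^\perp$. Since $\langle z,z\rangle=0$, we have $\langle z',z'\rangle=-2\alpha\beta q_{ab}\leqq0$. So $z'$ is a multiple of $e_w$, and $z'_w=0$ gives $z'=0$. Thus $z$ is $e_a$ or $e_b$. It follows that $g^Tz$ has a constant nonzero sign on each open arc.

If the two signs agreed, we could take both to be positive. Every vertex $j\ne w$ outside $\Gamma$ has $q_{wj}>0$. For large $t$ we would therefore have

$$Q(y+te_w)\geqq0,\qquad\langle y+te_w,y+te_w\rangle=\langle y,y\rangle<0$$

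contrary to (9). So the signs are opposite, and (10) follows. □

All duality matrices of $G$ have $\operatorname{reg}G$ negative eigenvalues. Theorems 3.2 and 4.3 therefore give a list that needs no assumption of nonsingularity.

**4.4 Corollary** (Stable duality) A connected graph has a stable duality matrix with at most three negative eigenvalues if and only if it is elementary with $|X|\leqq3$, or its complement is a cycle of length at least five or a 4-connected planar triangulation.

Theorem 4.3(iii) resembles Steinitz's theorem, and one might expect at least the boundaries of flag polytopes to occur in higher dimensions. A linking number prevents this.

**4.5 Theorem** (Failure in higher dimensions) For each $d\geqq4$ there is a graph $G$ such that $\Delta(G)$ is the boundary of a simplicial $d$-polytope, but $G$ has no duality matrix, singular or not.

**Proof** Adding to $G$ a component with two vertices replaces the polytope by its bipyramid, and (9) passes to direct summands. So it suffices to treat $d=4$.

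Take the cyclic polytope with vertices $(t,t^2,t^3,t^4)$, $t=1,\dots,8$. Every pair of its vertices spans an edge, so its boundary contains the disjoint cycles $C=(1,3,5,7)$ and $C'=(2,4,6,8)$. Inside the polytope they bound the chains $[135]+[157]$ and $[246]+[268]$.

Two triangles with disjoint vertex sets on this curve meet if and only if their vertices alternate. They then meet transversally in one point. The alternating pairs here are $[135],[246]$ and $[157],[268]$. Moving the parameters $(1,2,3,4,5,6)$ to $(1,2,5,6,7,8)$ while keeping their order shows that the two intersections have the same sign. Hence $C$ and $C'$ have linking number $\pm2$.

Subdivide stellarly, in order of decreasing dimension, every boundary face $\sigma$ not in $C\cup C'$, and call the new vertex $v_\sigma$. The result $\Delta$ is again the boundary of a simplicial polytope. Its faces are the sets

$$\tau\cup\{v_{\sigma_1},\dots,v_{\sigma_m}\},\qquad\tau\subset\sigma_1\subset\dots\subset\sigma_m$$

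where $\tau$ is empty or a face of $C\cup C'$. Since $C\cup C'$ has no 3-cycle, any set of pairwise neighbors has this form. Thus $\Delta=\Delta(G)$ for a graph $G$. The cycles $C,C'$ are unchanged, and $C$ now has no chord.

Suppose that $Q$ is a duality matrix of $G$. Then $n_-(Q)=\operatorname{reg}G=4$, and the map $\varphi:\Delta\to S^3$ of (7) is onto.

It is also injective. If $\varphi(\lambda)=\varphi(\mu)$, then by (5) and (6) both points lie in one facet $\sigma$, and $Q\lambda=cQ\mu$ with $c>0$. For $i\in\sigma$, the other facet through $\sigma\setminus\{i\}$ has a vertex $i'\notin\sigma$. Row $i'$ of $Q$ is nonzero on $\sigma$ exactly at $i$, so $\lambda_i=c\mu_i$. Hence $\lambda=\mu$, and $\varphi$ is a homeomorphism for every admissible $Y$.

We now choose $Y$. The span of $e_1,e_3,e_5,e_7$ is nondegenerate with two negative eigenvalues. Take multiples of $e_1-e_5$ and $e_3-e_7$ as the first two columns of $Y$, and take the last two in the orthogonal complement of this span. Then $\varphi(C)$ is the great circle $s_3=s_4=0$.

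Up to sign, the linking number of this circle with $\varphi(C')$ is the winding number about the origin of the closed plane polygon

$$z\mapsto\big((Pz)_3,(Pz)_4\big),\qquad z\in C'$$

This polygon has four straight sides. Each misses the origin, and so subtends an angle less than $\pi$. The winding number is therefore at most 1 in absolute value, a contradiction. □
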